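# Optimal design of a lottery for heterogeneous buyers under cumulative prospect theory

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller offers one lottery with $N$ tickets to buyers who evaluate risk by cumulative prospect theory (CPT). The profit-maximizing lottery is known for identical buyers with a power value function. We study populations with any number $m$ of types, each of which accepts or rejects one ticket.

For the Tversky–Kahneman specification, we let all five parameters vary across buyers, with exponents bounded away from zero. For every $c>0$, we compute in time $\mathrm{poly}(m)\,N^{c}\exp(O(\log^6(1/\varepsilon)))$ a lottery that matches the profit of any other up to an $\varepsilon$ fraction of the latter's receipts. Under the Exponential Time Hypothesis (ETH), time polynomial in $m$, $N$ and $1/\varepsilon$ is impossible.

For a nonparametric class of CPT preferences and a capped ticket price, we achieve additive error $\varepsilon$ times the cap in time $m\,2^{O(1/\varepsilon)}N^{O(1/\sqrt\varepsilon)}$. Under Gap-ETH, this exponent of $N$ is optimal up to a constant factor.

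Finally, for strictly concave power values of gains and Prelec or power weighting, the upper part of every profitable optimal prize table is convex on a log–log scale.

## 1 Introduction

A lottery operator posts one prize table and sells the same ticket to everybody. Its customers, however, differ in how they weigh a remote jackpot against an almost certain loss. The operator must decide whom to attract as well as how to attract them cheaply.

Cumulative prospect theory [21] is the standard descriptive model of such decisions. Akiyama, Obara and Kawase [1] characterized the most profitable $N$-ticket lottery for identical CPT buyers with a power value function, and computed it in linear time. Their lottery leaves the buyer exactly indifferent. In their experiments, about half of the buyers reject it once the parameters are randomly perturbed. They leave heterogeneous buyers and general value functions as open problems. This paper addresses both.

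### 1.1 Our contributions

We first give a structural law that survives heterogeneity (Theorem 1). Suppose that gains have strictly concave power values and that the weighting functions are of Prelec or power form. Then, on the upper part of an optimal table, the logarithm of the $j$th largest gain is convex in $\log j$. Prize money may concentrate at the jackpot or among the smaller prizes, but it cannot peak in between. An approximate version holds for Tversky–Kahneman weighting.

Our main algorithm handles any population of Tversky–Kahneman buyers whose exponents are bounded away from zero, with or without a price cap (Theorem 2). It is polynomial in the number of types, sublinear in $N$, and quasi-polynomial in $1/\varepsilon$. The key fact is that the entire Tversky–Kahneman family can distinguish only $N^{o(1)}$ shapes of prize tables at any fixed accuracy.

We then drop the parametric form. Under a price cap and a regularity condition on the gain side only, we construct $2^{O(1/\varepsilon)}N^{O(1/\sqrt\varepsilon)}$ lotteries, one of which is nearly optimal for each population (Theorem 3).

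Lastly, we prove two lower bounds. Under Gap-ETH, the exponent $1/\sqrt\varepsilon$ is necessary in the nonparametric case (Theorem 4). Under ETH, the Tversky–Kahneman case has no fully polynomial approximation scheme (Theorem 5).

### 1.2 Related studies

Quiggin [19] and Dennery and Direr [7] studied lottery design for a representative rank-dependent buyer. Azevedo and Gottlieb [2] showed that a CPT buyer can yield unbounded profit. Lockwood et al. [15] studied lottery demand and design empirically. The closest work is [1]. We know of no earlier algorithm with a guarantee for a heterogeneous CPT population. Table 1 compares the results.

**Table 1.** Computing a lottery for CPT buyers. Factors polynomial in $m$ are omitted.

| | Buyers | Solution | Time | Conditional lower bound |
|---|---|---|---|---|
| [1] | identical, power values | exact | $O(N)$; $O(N^2)$ scalar problems with a cap | none |
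| This paper | Tversky–Kahneman types | approximate | $N^c\exp(O(\log^6(1/\varepsilon)))$ | not $\mathrm{poly}(N,1/\varepsilon)$ |
| This paper | regular types, capped price | approximate | $2^{O(1/\varepsilon)}N^{O(1/\sqrt\varepsilon)}$ | $N^{\Omega(1/\sqrt\varepsilon)}$ |

Heterogeneity has been studied for expected-utility agents choosing over a given set of alternatives. Cheng et al. [5] gave an additive approximation scheme for selling one such lottery. Teh and Goldberg [20] showed that minimizing the number of rejecting agents is APX-hard. In those models an agent may assign arbitrary values to the alternatives. Here all agents rank the outcomes alike, and a Tversky–Kahneman agent has only five parameters.

Several of our tools are classical. The separation of gains from losses follows [1] and Jin and Zhou [13]. List trimming goes back to Ibarra and Kim [10]. Our counting arguments use adaptive bisection as in Birman and Solomjak [3], Taylor coding of analytic functions as in Kolmogorov and Tikhomirov [14], and Bronshtein's theorem [4]. The point configuration in Section 6.3 is built on a Chung–Yao interpolation lattice [6].

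## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. A *table* is a nonincreasing sequence $g$ of nonnegative numbers, and $|g|$ is its sum. Throughout, $N\ge3$, $\varepsilon\in(0,1/2)$, and $\kappa\in(0,1/4]$ is a fixed constant on which implied constants may depend.

### 2.1 Cumulative prospect theory

A *lottery* $x\in\mathbb R^N$ lists the net outcomes of $N$ equally likely tickets. Sorting its positive and negative parts gives a gain table $g$ and a loss table $\ell$. Conversely, two tables with at most $N$ positive entries in total define a lottery $(g,\ell)$.

A *type* $t$ has value functions $u,\bar u$ and weighting functions $w,\bar w$ for gains and losses. The value functions are continuous and strictly increasing on $[0,\infty)$, and vanish at zero. The weighting functions are nondecreasing on $[0,1]$ and fix $0$ and $1$. With decision weights $h_j=w(j/N)-w((j-1)/N)$ and $g_{N+1}=0$, put

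$$G_t(g)=\sum_{j=1}^N h_ju(g_j)=\sum_{j=1}^N\bigl(u(g_j)-u(g_{j+1})\bigr)w(j/N).$$

Define $L_t(\ell)$ in the same way from $\bar u,\bar w$. The CPT utility is $G_t(g)-L_t(\ell)$. It does not decrease when an outcome is raised.

**Definition 1.** A *Tversky–Kahneman (TK) type* has $u(z)=z^\alpha$, $\bar u(z)=\lambda z^\beta$, $w=w_\gamma$ and $\bar w=w_\delta$, where

$$w_\gamma(p)=\frac{p^\gamma}{(p^\gamma+(1-p)^\gamma)^{1/\gamma}},\qquad \alpha,\beta\in[\kappa,1],\quad\gamma,\delta\in[0.28,1],\quad\lambda>0.$$

The bound $0.28$ ensures that $w_\gamma$ is increasing [12].

**Definition 2.** A type is *regular* if $u$ is concave, $u(cz)\ge c^\kappa u(z)$ for all $c\ge1$ and $z\ge 0$, and $w$ is concave on $[0,\kappa]$.

Regularity imposes nothing further on losses. It covers the model of [1] whenever $\alpha$ and the inflection point of $w$ are at least $\kappa$.

### 2.2 Known results and hypotheses

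We use two classical theorems.

- **Bronshtein [4].** The concave 1-Lipschitz functions $[0,1]\to[0,1]$ can be covered by $\exp(O(\eta^{-1/2}))$ balls of radius $\eta$ in the uniform norm.
- **Hardy [9].** A real function of $t$ that is built from constants and $t$ by arithmetic operations, $\exp$ and $\log$, and is defined for large $t$, is eventually positive, eventually negative, or eventually zero.

We state ETH as follows. There are constants $\zeta>0$ and $\Delta$ such that no $O(2^{\zeta n})$-time algorithm decides satisfiability of $n$-variable 3-CNF formulas in which each variable occurs in at most $\Delta$ clauses. Gap-ETH [8, 16] asserts the same under the promise that the formula is satisfiable or every assignment violates at least $\zeta n$ clauses. The bounded-occurrence forms follow from the usual ones by sparsification [11] and linear-size degree reduction [17].

As in [1], our algorithms charge unit time for arithmetic, exponentiation and evaluation of the given functions. The lower bounds concern Turing machines with rational input.

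## 3 Formulation

A *population* is a list of $m$ types with positive masses summing to one. A buyer takes one ticket if its CPT utility is nonnegative, and none otherwise. Let $D(x)$ be the mass of types that accept $x$. Let $R(x)=|\ell|/N$ and $C(x)=|g|/N$ be the amounts collected and paid out per ticket. We call $R-C$ the *margin*.

The market is large, and the table is reprinted as needed. The seller maximizes the profit per potential buyer,

$$\Pi(x)=D(x)\bigl(R(x)-C(x)\bigr)\qquad\text{subject to }\ell_1\le q,$$

where $q\in(0,\infty]$ is the cap on the ticket price. We denote the supremum by $\mathrm{OPT}$. The zero lottery shows that $\mathrm{OPT}\ge0$. For $m=1$, these are the capped and uncapped problems of [1].

When $q<\infty$, a lottery is *$\varepsilon$-optimal* if its profit is at least $\mathrm{OPT}-\varepsilon q$.

## 4 Analysis and algorithms

### 4.1 Structure of the optimal lottery

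Call a positive sequence $(c_j)_{j\le n}$ *$\eta$-convex* if

$$c_j\le e^\eta c_i^\tau c_k^{1-\tau}\qquad\text{whenever } i<j<k\le n\text{ and } j=i^\tau k^{1-\tau}.$$

For $\eta=0$, this says that $\log c_j$ is convex in $\log j$.

**Theorem 1.** *Suppose that every type has $u(z)=z^\alpha$ with its own $\alpha\le\bar\alpha<1$, and that its weights $h_1,\dots,h_n$ are positive, nonincreasing and $\eta$-convex, where $\eta\ge0$. If $(g,\ell)$ is optimal, has positive profit, and has $g_n>0$, then $(g_j)_{j\le n}$ is $\eta/(1-\bar\alpha)$-convex.*

The product $jg_j$ measures prize money per unit of log-rank. For $\eta=0$ the theorem gives $jg_j\le\max\{ig_i,kg_k\}$ for $i<j<k\le n$. This quantity is therefore monotone or U-shaped.

*Proof.* Suppose that the conclusion fails at $i<j<k$. In particular, $g_j>g_k$. For any type, the marginal values $m_r=\alpha h_rg_r^{\alpha-1}$ satisfy

$$m_j<m_i^\tau m_k^{1-\tau}\le\tau m_i+(1-\tau)m_k.$$

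Take a small amount $s$ from $g_j$, and add $\tau s$ to $g_i$ and $(1-\tau)s$ to $g_k$. This strictly increases $\sum_rh_ru(g_r)$ for every type. Restoring the order permutes only the first $k$ entries. Since their weights are nonincreasing, sorting cannot lower the sum. We can now shrink all gains slightly without losing a buyer, contradicting optimality. ∎

**Remark.** The hypothesis holds with $\eta=0$ if $\phi(s)=\log w'(e^s)$ is convex and nonincreasing for $s\le\log(n/N)$. Indeed,

$$h_j=\frac1N\int_0^1\exp\phi\Bigl(\log\frac{j-r}N\Bigr)dr.$$

Here $\log(j-r)$ is concave in $\log j$, and mixtures of log-convex functions are log-convex.

This covers $w(p)=p^\gamma$ with $0<\gamma\le1$. It also covers Prelec's function $w(p)=\exp(-(-\log p)^a)$, $0<a\le1$ [18], for $n\le N/e$. In that case $\phi(-t)=t-t^a+(a-1)\log t+\log a$, which is convex and nondecreasing for $t\ge1$.

The function $w_\gamma$ is concave near zero, and $w_\gamma'(p)=\gamma p^{\gamma-1}(1+O(p^\gamma))$. Hence, for each TK population and each $\eta>0$, the hypothesis on the weights holds for $n\le p_0N$, with $p_0>0$ independent of $N$.

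### 4.2 Sublinear-time algorithm for Tversky–Kahneman buyers

**Theorem 2.** *For every population of TK types and every $q\in(0,\infty]$, Algorithm 1 below either certifies that $\mathrm{OPT}=\infty$ or returns a feasible lottery $\hat x$ such that*

$$\Pi(\hat x)\ge\Pi(x)-\varepsilon D(x)R(x)\qquad\text{for every feasible }x.$$

*The lottery is returned as a list of outcomes with multiplicities. The running time is*

$$\mathrm{poly}(m)\exp\Bigl(O\Bigl(\sqrt{\log N}\,\log^3\frac{\log N}{\varepsilon}\Bigr)\Bigr).$$

If $q<\infty$, then $\hat x$ is $\varepsilon$-optimal. By the inequality of arithmetic and geometric means, the time is at most $\mathrm{poly}(m)N^c\exp(O_c(\log^6(1/\varepsilon)))$ for every $c>0$.

We first round tables to staircases. We then count the staircases that buyers can distinguish, and finally optimize over their representatives.

#### 4.2.1 Rounding to staircases

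Let $\eta$ be a sufficiently small constant multiple of $\varepsilon$. Put $M=\lceil\eta^{-1}\log(N/\eta)\rceil$. Define levels $v_i=e^{-i\eta}$ for $0\le i\le M$, and set $v_{M+1}=0$.

Let $K_0$ consist of $N$ and all integers $\lfloor e^{i\eta}\rfloor,\lceil e^{i\eta}\rceil$, $i\ge0$, that lie in $[N]$. Put $K=(K_0\cup(N-K_0))\cap[N]$. Every integer in $[N]$ can be rounded up or down to $K$ within a factor $e^\eta$.

A *staircase* is a sequence $s=(k_0\le\dots\le k_M)$ in $K$. We identify it with the table whose entries are levels or zero and which has exactly $k_i$ entries at least $v_i$. Its largest entry is one, and it has $k_M$ positive entries.

**Lemma 1.** *For every lottery with $g\ne0$ and $\ell\ne0$, there are staircases $s,\bar s$ with at most $N$ positive entries in total such that $g\le g_1s$ and $\ell_1\bar s\le\ell$ entrywise, and*

$$|g_1s|\le(1+O(\eta))|g|,\qquad|\ell_1\bar s|\ge(1-O(\eta))|\ell|.$$

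*Proof.* Normalize $g_1=\ell_1=1$. Round positive gains up to a level, and losses down to a level or zero. Each entry changes by a factor at most $e^\eta$ or by an amount at most $\eta/N$. Next round the counts $k_i$ to $K$, upward for gains and downward for losses. Since the sum of a table is $\sum_i(v_i-v_{i+1})k_i$, the estimates follow.

Let $\bar k$ be the final number of positive losses. Then $N-\bar k$ belongs to $K$ and is at least the original number of positive gains. It therefore bounds their rounded number too. ∎

#### 4.2.2 Counting distinguishable staircases

The *profile* of a prefix $s=(k_0,\dots,k_i)$ of a staircase is

$$F_s(\alpha,\gamma)=\sum_{r=0}^i(v_r^\alpha-v_{r+1}^\alpha)\,w_\gamma(k_r/N).$$

For a complete staircase, $G_t(as)=a^\alpha F_s(\alpha,\gamma)$, $L_t(bs)=\lambda b^\beta F_s(\beta,\delta)$ and $|s|/N=F_s(1,1)$. Put $T=\log N$, $B=\log(T/\eta)$ and $\eta'=\eta/(M+1)$. Each of $\log M$, $\log|K|$ and $\log(1/\eta')$ is $O(B)$.

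**Lemma 2.** *The nonempty prefixes can be partitioned into $\exp(O(\sqrt T B^3))$ classes so that profiles in the same class agree within a factor $e^{\eta'}$ throughout $[\kappa,1]^2$.*

*Proof.* We describe a profile by $O(\sqrt TB^3)$ bits.

*Step 1: the denominator.* Write $w_\gamma(p)=p^\gamma d_p(\gamma)$. With $\bar p=\max\{p,1-p\}$ and $z=(1-\bar p)/\bar p\in[0,1]$, we have

$$d_p(\gamma)=\bar p^{-1}(1+z^\gamma)^{-1/\gamma}.$$

Consider the complex domain $U=\{\operatorname{Re}\gamma>\kappa^2/2,\ |\operatorname{Im}\gamma|<\operatorname{Re}\gamma\}$. If $|\operatorname{Im}\gamma\cdot\log z|\le\pi/2$, then $\operatorname{Re}z^\gamma\ge0$. Otherwise $|z^\gamma|\le e^{-\pi/2}$. Thus $1+z^\gamma$ has real part at least $3/4$ and modulus at most two. It follows that $d_p$ is holomorphic and bounded on $U$, uniformly in $p$. On the real part of $U$, it is also bounded below by a positive constant.

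*Step 2: a partition.* Substitute $\gamma=\alpha\rho$, where $\rho\in[\kappa,1/\kappa]$. The $r$th term of the profile is

$$c_r(\alpha)\,d_{k_r/N}(\alpha\rho)\,e^{\alpha A_r(\rho)},\qquad A_r(\rho)=\log v_r+\rho\log(k_r/N),$$

where $c_r(\alpha)=1-e^{-\eta\alpha}$ for $r<M$, and $c_M=1$. The function $H=\max_rA_r$ is convex on $\mathbb R$, with slopes in $[-T,0]$.

Cut $[\kappa,1/\kappa]$ into $O(1)$ equal intervals of length at most $\kappa/10$. Bisect an interval $I$ whenever the slope of $H$ increases by more than $1/|I|$ on the concentric open interval $3I$ of triple length. Among the intervals of length $l$, at most $\min\{3Tl,1/(\kappa l)\}$ are bisected. Summing over the dyadic lengths shows that there are $O(\sqrt T)$ final intervals.

*Step 3: a holomorphic bound.* Fix a final interval $I$ with center $\rho_0$. Choose $r^*$ with $A_{r^*}(\rho_0)=H(\rho_0)$. Then $H-A_{r^*}\le3/2$ on $3I$. Consequently,

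$$A_r(\rho)-A_{r^*}(\rho)=-a_r+b_r(\rho-\rho_0),\qquad a_r\ge0,\quad|I||b_r|\le\tfrac23a_r+1.$$

Fix $\alpha_0\in[\kappa,1]$, and consider the complex bidisc $|\alpha-\alpha_0|\le\kappa/10$, $|\rho-\rho_0|\le|I|$. On it, $\alpha\rho\in U$ and $\operatorname{Re}\alpha\ge\frac23|\alpha|$. Hence

$$\operatorname{Re}\bigl[\alpha(A_r-A_{r^*})\bigr]\le-a_r\operatorname{Re}\alpha+|\alpha|\bigl(\tfrac23a_r+1\bigr)\le2.$$

So $f(\alpha,\rho)=e^{-\alpha A_{r^*}(\rho)}F_s(\alpha,\alpha\rho)$ is holomorphic and $O(M)$ on the bidisc. At real points all its terms are nonnegative, and the term $r^*$ alone gives $f=\Omega(\eta)$.

*Step 4: the description.* Rescale the bidisc to unit radii. By Cauchy's estimates, all Taylor coefficients of $f$ are $O(M)$. Keep those of total degree $O(B)$, and round each to $O(B)$ bits. These $O(B^3)$ bits determine $f$ on the half-size bidisc up to a small constant times $\eta\eta'$.

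Record the bisection tree. For each final interval, record $(r^*,k_{r^*})$ and the rounded coefficients for $O(1)$ centers $\alpha_0$ whose half-size discs cover $[\kappa,1]$. Equal records imply the required agreement. ∎

#### 4.2.3 The algorithm

Call two prefixes of equal length *close* if they have the same last entry and their profiles agree within a factor $e^{\eta'}$ at $(1,1)$ and at every $(\alpha_t,\gamma_t)$ and $(\beta_t,\delta_t)$.

**Algorithm 1.**

1. Start with the list containing the empty prefix.
2. For $i=0,\dots,M$, extend every member by every admissible $k_i\in K$. Scan the extensions, keeping one only if it is close to none already kept.
3. For every pair $s,\bar s$ in the final list with at most $N$ positive entries in total, maximize $\Pi(as,b\bar s)$ over $a>0$ and $0<b\le q$.
4. Report unboundedness if it occurs. Otherwise return the best lottery found, or the zero lottery if none is profitable.

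*Proof of Theorem 2.* By Lemma 2, each list has at most $|K|\exp(O(\sqrt TB^3))$ members.

In Step 3, type $t$ accepts exactly when $a\ge c_tb^{\beta_t/\alpha_t}$, for a known $c_t>0$. A profitable choice can be improved by lowering $a$ until it meets one of these $m$ curves. Two distinct curves cross at most once. Along a curve, demand is constant between crossings and is no smaller at the adjacent crossings. The margin has the form $c'b-c''b^{\beta_t/\alpha_t}$, so it is linear or has at most one critical point. It suffices to examine the crossings, these critical points, and $b=q$ or the limit $b\to\infty$. This takes $O(m^3)$ time per pair, which proves the time bound.

Adding the same nonnegative term to two profiles cannot worsen their ratio. By induction on $i$, every staircase therefore has a representative in the final list with the same last entry and with a profile within $e^{(M+1)\eta'}=e^\eta$ at all tested points.

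Let $x=(g,\ell)$ have positive profit. Then $g\ne0$, $\ell\ne0$ and $C(x)<R(x)$. Let $s',\bar s'$ represent the staircases of Lemma 1. The lottery

$$\bigl(e^{\eta/\kappa}g_1s',\ e^{-\eta/\kappa}\ell_1\bar s'\bigr)$$

is feasible and is accepted by every type that accepts $x$. Its margin is at least $R(x)-C(x)-O(\eta)R(x)$. Either it or the zero lottery therefore earns at least $\Pi(x)-\varepsilon D(x)R(x)$. ∎

## 5 Lottery design with general value and weighting functions

**Theorem 3.** *Let $q<\infty$. In time $2^{O(1/\varepsilon)}N^{O(1/\sqrt\varepsilon)}$, one can construct a family of feasible lotteries with the following property. For every feasible $x$ with nonnegative margin, some member gives every regular type at least the utility of $x$, and has a margin at most $\varepsilon q$ below that of $x$.*

*Consequently, an $\varepsilon$-optimal lottery for any population of regular types can be found in time $m\,2^{O(1/\varepsilon)}N^{O(1/\sqrt\varepsilon)}$.*

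The family does not depend on the population. Enumerating staircases would give an exponent of order $1/\varepsilon$. We improve on this by approximating the areas

$$A_f(k,z)=\sum_{j\le k}\min\{f_j,z\}$$

instead of the entries of a table $f$.

**Lemma 3.** *Let $n\le N$ and let $\eta$ be small. In time $2^{O(1/\eta)}N^{O(1/\sqrt\eta)}$, one can construct a family of tables of length $n$ with the following property. For every table $f\in[\eta,2N]^n$, some member $f'$ satisfies $|f'|\le(1+16\eta)|f|$ and $A_{f'}(k,z)\ge(1-16\eta)A_f(k,z)$ for all $k\in[n]$ and $z>0$.*

*Proof.* First consider nonincreasing functions $\phi:[0,1]\to[0,1]$, with the uniform distance between their primitives. By Bronshtein's theorem, they have an $\eta$-net of size $\exp(O(\eta^{-1/2}))$. We can find one as a maximal $\eta/2$-separated subset of the $2^{O(1/\eta)}$ nonincreasing step functions on a grid of mesh at most $\eta/4$. Since

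$$\int_0^s\min\{\phi,z\}=\min_{0\le r\le s}\Bigl(rz+\int_r^s\phi\Bigr),$$

passing to the net changes each such area by at most $2\eta$.

Let $X=\{(s,v):0<s\le n,\ 0<v\le f_{\lceil s\rceil}\}$. Cut the rank axis at $1,2,4,\dots$, ending at $n$. Cut the value axis at $\eta,2\eta,4\eta,\dots$, ending beyond $2N$. Call a resulting box *full* if it lies in $X$, *empty* if it misses $X$, and *mixed* otherwise.

The bottom row is full. If a box meets $X$, its lower-left diagonal neighbor is full. Thus there are $O(\log(N/\eta))$ mixed boxes, and two monotone lattice paths describe the whole pattern.

Rescale each mixed box to the unit square, and replace its part of $X$ by the subgraph of a nearest net element. Call the resulting set $X'$. There are $(N/\eta)^{O(1/\sqrt\eta)}$ possibilities for $X'$.

Let $P=(0,k]\times(0,z]$, so that $X\cap P$ has area $A_f(k,z)$. Charge each mixed box $Q$ meeting $P$ to its lower-left diagonal neighbor, or to the box directly below if $Q$ is in the first column. The charged box lies in $X\cap P$ and has at least a quarter of the area of $Q$. No box is charged more than twice. Hence the areas of $X'\cap P$ and $X\cap P$ differ by at most $16\eta A_f(k,z)$.

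Let $f'_j$ be the area of $X'$ above $(j-1,j]$. The part of this area below height $z$ is at most $\min\{f'_j,z\}$. Both inequalities follow. Finally, sorting $f'$ preserves its sum and can only increase $A_{f'}$. ∎

*Proof of Theorem 3.* Normalize $q=1$, and let $\eta$ be a small multiple of $\varepsilon$. Sort $x_1\ge\dots\ge x_N$. A nonnegative margin implies $|g|\le N$. Let $n$ be the smaller of $\lfloor\kappa N\rfloor$ and the number of positive outcomes.

The outcomes after rank $n$ lie in $[-1,1/\kappa]$. Divide them into consecutive blocks of length $\lceil\eta N\rceil$. Replace each outcome by the first outcome of its block, rounded up to a multiple of $\eta$. This costs $O(\eta N)$ in total and leaves $2^{O(1/\eta)}$ possibilities for each $n$. If $n=0$, we are done.

Otherwise, let $z=O(1)$ be the larger of $\eta$ and the new outcome of rank $n+1$. Raise the first $n$ outcomes to at least $z$, at a cost of at most $\eta N$, and call them $f$. So far no type has lost utility.

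Take $f'$ from Lemma 3, and raise its entries to at least $z$. Since $A_f(n,z)=nz$, this costs $nz-A_{f'}(n,z)=O(\eta N)$. These entries now occupy the first $n$ ranks of the lottery.

For a regular type, $h_1\ge\dots\ge h_n\ge0$. On a bounded range, its concave $u$ is a nonnegative mixture of the functions $\min\{\cdot,z'\}$. Thus $\sum_{j\le n}h_ju(f_j)$ is a nonnegative mixture of the areas $A_f(k,z')$. The replacement lowers it by at most a factor $1-16\eta$. Multiplying the first $n$ entries by $(1-16\eta)^{-1/\kappa}$ restores it for all regular types at once.

The total cost is $O(\eta N)$. Enumerating $n$, the rounded lower outcomes and $f'$ gives the family. To optimize for a population, evaluate every member and the zero lottery. ∎

## 6 Lower bounds

**Theorem 4.** *Assume Gap-ETH. There is $c>0$ such that, for every sufficiently small fixed $\varepsilon$, no algorithm estimates $\mathrm{OPT}$ within $\varepsilon$ for regular populations with $q=1$ in time $\mathrm{poly}(m)N^{c/\sqrt\varepsilon}$. This holds even if every type has $u(z)=\sqrt z$ and a concave piecewise linear $w$.*

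**Theorem 5.** *Assume ETH. No algorithm estimates $\mathrm{OPT}$ within $\varepsilon$ for TK populations with $q=1$ in time polynomial in the input length, $N$ and $1/\varepsilon$.*

Both proofs use a population that rewards the seller for placing certain gain values in prescribed finite sets.

### 6.1 A population that enforces lists

Set $q=1$ and write $y=g/N$, so that $C=|y|$. In this section, tables may also be infinite summable sequences. Every buyer has $\bar u(z)=\lambda z^{2/3}$ and $\bar w(p)=p$. Its loss value is thus $\lambda L$, where

$$L=\frac1N\sum_j\ell_j^{2/3}\in[R,1].$$

**Definition 3.** A *test system with tolerance $\tau$* consists of a base table $y^\circ$ and finitely many tests $\Phi_i(y)=\sum_jb_{ij}y_j^{\alpha_i}$, where $b_{ij}\ge0$ and $\alpha_i\in[0.49,0.5]$. Each test has a weight $\mu_i>0$ and a nonempty finite list $S_i\subset[1/2,2]$. Put

$$\sigma^\circ=\sum_i\mu_i\Phi_i(y^\circ),\qquad\Psi(y)=|y|-|y^\circ|-\sum_i\mu_i\bigl(\Phi_i(y)-\Phi_i(y^\circ)\bigr).$$

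We require the following.

- **(T1)** $\Psi\ge0$.
- **(T2)** $\sigma^\circ=1-|y^\circ|\in[0.6,0.7]$ and $\sum_i\mu_i\max S_i\le1$.
- **(T3)** On tables of length $N$ with $|y|\le1$, each $\Phi_i$ is within $\tau$ of a positive multiple $\hat\Phi_i$ of the gain value $y\mapsto G_t(Ny)$ of some type.
- **(T4)** If $|y|\le1$, deleting the entries beyond rank $\tau N$ lowers each $\Phi_i(y)$ by at most $\tau$.

For each $i$ and $s\in S_i$, choose $\lambda$ to obtain a type that accepts exactly when $\hat\Phi_i(y)\ge sL$. Assign masses so that, for every $s\in S_i$, the types of test $i$ with thresholds at most $s$ have total mass $\mu_is$.

The total mass is at most one. We leave it unnormalized, since normalization only enlarges profit gaps. Rounding the data to sufficiently accurate rationals affects only the $O(\tau)$ terms below.

**Lemma 4.** *Let $\tau\le\chi$ be smaller than a suitable absolute constant. Given numbers $s_i$, write $\sigma=\sum_i\mu_is_i$.*

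*(i) If a table $y$ with $|y|\le1/2$ and values $s_i\in S_i$ satisfy $|\Phi_i(y)-s_i|\le\tau$ for all $i$, then*

$$\mathrm{OPT}\ge(\sigma^\circ)^2-(\sigma-\sigma^\circ)^2-\Psi(y)-O(\tau).$$

*(ii) If a lottery earns at least $(\sigma^\circ)^2-\chi$, then its table has $|y|\le1$, and some $s_i\in S_i\cup\{0\}$ satisfy*

$$(\sigma-\sigma^\circ)^2+\Psi(y)+\sum_i\mu_i|\Phi_i(y)-s_i|=O(\chi).$$

*Proof.* Note that $\sum_i\mu_i\le2$ and $\sigma\le1$.

(i) Delete the entries of $y$ beyond rank $\tau N$. Multiply the rest by $1+c\tau$ for a large constant $c$, and let all other tickets lose one. By (T3) and (T4), now $\hat\Phi_i\ge s_i$, so demand is at least $\sigma$. The margin is positive and at least

$$1-|y|-O(\tau)\ge2\sigma^\circ-\sigma-\Psi(y)-O(\tau).$$

Multiplying by $\sigma$ gives the claim.

(ii) Positive profit implies $|y|\le1$. Let $s_i$ be the largest accepting threshold of test $i$, or zero if there is none. Demand equals $\sigma$. Using $\sigma^\circ=1-|y^\circ|$, direct expansion gives $R-|y|=2\sigma^\circ-\sigma-W$, where

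$$W=\Psi(y)+\sum_i\mu_i\bigl(\Phi_i(y)-Ls_i\bigr)+(1-\sigma)(1-L)+(L-R).$$

Therefore $\Pi=(\sigma^\circ)^2-(\sigma-\sigma^\circ)^2-\sigma W$. Each $\Phi_i(y)-Ls_i$ is at least $-\tau$, and all other terms of $W$ are nonnegative.

It follows first that $(\sigma-\sigma^\circ)^2=O(\chi)$, so $\sigma\in[1/2,3/4]$. Then $W=O(\chi)$. Hence each of $\Psi(y)$, $1-L$ and $\sum_i\mu_i|\Phi_i(y)-Ls_i|$ is $O(\chi)$, which proves (ii). ∎

### 6.2 General weighting functions

We store one Boolean variable in each of $n$ geometrically spaced partial sums of $\sqrt y$.

*Proof of Theorem 4.* Take a Gap-ETH formula on $n$ variables. Let $\omega>0$ be a small constant, and assume $n\ge1/\omega$. Implied constants may depend on $\Delta$ and $\zeta$, but not on $\omega$ or on the constants $c_0,c_1$ chosen below.

*Construction.* Put $k_0=0$ and $k_v=\lceil\omega^{-2}e^{\omega v}\rceil$ for $v\in[n]$. Then $k_v-k_{v-1}=\Omega(\omega k_v)$. Define

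$$a^\circ=\sum_vr_v\mathbf 1_{[k_v]},\qquad r_v=r/\sqrt{k_v},\qquad T_v=\sum_{j\le k_v}a^\circ_j,$$

where $r$ is chosen so that $\|a^\circ\|_2^2=\sum_vr_vT_v=1/3$. A geometric sum gives

$$T_v=r\sqrt{k_v}\sum_{v'}\min\{k_{v'}/k_v,\,k_v/k_{v'}\}^{1/2}=\Theta(r\sqrt{k_v}/\omega).$$

Thus $r^2=\Theta(\omega/n)$, and $\nu_v:=2r_vT_v=\Theta(1/n)$. Set $y^\circ_j=(a^\circ_j)^2$ and $P_v(y)=T_v^{-1}\sum_{j\le k_v}\sqrt{y_j}$.

Let $\xi=c_0\omega^2$, and encode truth values by $z_v=\pm1$. There are two kinds of tests.

- Variable $v$ has test $P_v$ and list $\{1-\xi,1+\xi\}$.
- A clause on variables $v,v',v''$ has test $(P_v+2P_{v'}+4P_{v''})/7$. Its list consists of the numbers $1+\xi(z_v+2z_{v'}+4z_{v''})/7$ for assignments satisfying the clause. Shorter clauses repeat a variable.

Give every clause weight $\min_v\nu_v/(2\Delta)$. Choose the variable weights so that $\sum_i\mu_i\Phi_i=\sum_v\nu_vP_v$. All weights are $\Theta(1/n)$. Since this sum equals $2\langle a^\circ,\sqrt y\rangle$, we obtain

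$$\sigma^\circ=2/3,\qquad\Psi(y)=\|\sqrt y-a^\circ\|_2^2.$$

Each test has nonincreasing coefficients, so it is a multiple of the gain value of a type with $u(z)=\sqrt z$ and concave piecewise linear $w$. With $\tau=\xi^2$ and $N=\lceil k_n/\tau\rceil$, conditions (T1)–(T4) hold.

*Satisfiable formulas.* Let $z$ be a satisfying assignment. On the ranks $k_{v-1}<j\le k_v$, add

$$e_v=\xi\,\frac{z_vT_v-z_{v-1}T_{v-1}}{k_v-k_{v-1}}=O(c_0r_v)$$

to $a^\circ$, where $z_0T_0=0$. The sequence $a^\circ$ drops by $r_v$ after rank $k_v$. For small $c_0$, the result $a$ is therefore a table. Its entrywise square $y$ satisfies $P_v(y)=1+\xi z_v$, so every test lies in its list. Moreover,

$$\Psi(y)=\sum_v(k_v-k_{v-1})e_v^2=O(n\xi^2r^2/\omega^3)=O(c_0\xi),$$

and $|\sigma-\sigma^\circ|\le\xi$. Lemma 4(i) gives $\mathrm{OPT}\ge4/9-O(c_0\xi)$.

*Formulas far from satisfiable.* Suppose that a lottery earns at least $4/9-c_1\xi$, and take $s_i$ from Lemma 4(ii). The tests with $s_i=0$ have total weight at most $\sigma^\circ-\sigma/(1+\xi)=O(\sqrt\xi)$. For small $\omega$, at most $\zeta n/2$ clauses have such a test as their own or as the test of one of their variables.

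Read an assignment from the variable values $s_v$, arbitrarily where $s_v=0$. It violates at least $\zeta n/2$ of the other clauses. Distinct sign triples give clause values at least $2\xi/7$ apart. Hence, for each of these clauses, its own test or one of its variable tests has $|\Phi_i(y)-s_i|\ge\xi/7$. Bounded occurrence gives $\sum_i\mu_i|\Phi_i(y)-s_i|=\Omega(\xi)$. This contradicts Lemma 4(ii) if $c_1$ is small.

Choose $c_0$ small relative to $c_1$. An estimate with error $\varepsilon=c_1\xi/5$ then separates the two cases. With $c_0,c_1$ fixed, we have $\omega=\Theta(\sqrt\varepsilon)$, $m=O(n)$ and $\log N=\omega n+O_\varepsilon(1)$. The excluded running time would be $2^{O(c)n}\mathrm{poly}(n)$, contradicting Gap-ETH for small $c$. ∎

### 6.3 Tversky–Kahneman weighting functions

A TK buyer cannot inspect a chosen part of the table. Instead, we place many buyers close together and use the smooth dependence of their values on $(\alpha,\gamma)$. Smoothness forces successive digits of these values to be polynomials of successive degrees. We first encode a formula in such digits. We then show that prize tables can produce the required polynomials.

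Fix a power of two $\Gamma\ge2$, and put $E=2\Gamma$. Only constants marked by a subscript $\Gamma$ depend on it. The number $n$ of variables is sufficiently large in terms of $\Gamma$.

#### 6.3.1 Encoding a formula in digits

Partition the clauses of an ETH formula into $\Gamma$ groups of size $O(n/\Gamma)$, any two of which share $O(n/\Gamma^2)$ variables. To find such a partition, assign the clauses by a four-wise independent hash function. The group sizes and the numbers of intersecting clause pairs between two groups have the required expectations and variance $O(n)$. By Chebyshev's inequality, one of the polynomially many seeds works. We may assume that each group is satisfiable.

Encode an assignment to the variables shared by groups $a$ and $b$ by an integer $z_{ab}\in[0,A)$, where $A=2^{\Theta(n/\Gamma^2)}$ is an integer. A tuple $(z_{ab})_{b\ne a}$ is *good for $a$* if it is induced by an assignment satisfying group $a$. The formula is satisfiable exactly when there are good tuples with $z_{ab}=z_{ba}$ for all $a\ne b$.

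Put $\rho=A^{-5}$. A *word* consists of integers $d_e(a,b)=d_e(b,a)$ of absolute value at most $\rho^{-1/4}$, for $e\in[E]$ and $a,b\in\{0,\dots,E\}$. It is *legal* if it meets two conditions.

- **(L1)** For $a\ne b$, we have $d_e(a,b)=0$ whenever $e\ge\max\{a,b\}$ and $e\ne a+b$.
- **(L2)** For each $a\in[\Gamma]$, some tuple good for $a$ satisfies $d_{a+b}(a,a)=K_{ab}z_{ab}$ for all $b\in[\Gamma]\setminus\{a\}$, where $K_{ab}=(a!\,b!/(a-b))^2$.

Legality restricts the digit vector of each unordered pair separately. A word is *smooth* if each function $b\mapsto d_e(a,b)$ is a polynomial of degree less than $e$.

**Lemma 5.** *A legal smooth word exists if and only if the formula is satisfiable. In that case we can take $d_e(a,b)=P_e(a+b,ab)$, where $P_e$ has total degree less than $e$ and coefficients $O_\Gamma(A)$.*

*Proof.* Given consistent good tuples, set

$$d_e(a,b)=\sum_{\substack{1\le i<j\le\Gamma\\i+j=e}}z_{ij}\prod_{k\in\{0,\dots,e\}\setminus\{i,j\}}(a-k)(b-k).$$

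Each factor equals $ab-k(a+b)+k^2$, which gives the stated form and smoothness. The digits are $O_\Gamma(A)\le\rho^{-1/4}$. If $a,b\le e$, a product vanishes unless $a,b\in\{i,j\}$. At $(i,i)$ and at $(j,j)$ it equals $K_{ij}$. This proves legality.

Conversely, take a legal smooth word, distinct $a,b\in[\Gamma]$, and $e=a+b$. Smoothness gives

$$\sum_{k=0}^e(-1)^k\binom ekd_e(a,k)=0.$$

By (L1), only $k=a$ and $k=b$ contribute. Their binomial coefficients are equal, so $d_e(a,a)=(-1)^{e+1}d_e(a,b)$. The same holds for $d_e(b,b)$. Now (L2) gives $z_{ab}=z_{ba}$. ∎

#### 6.3.2 Producing polynomials from prize tables

For $\theta=(\alpha,\gamma)$ near $\theta_0=(1/2,1/3)$, define

$$\Phi_\theta(y)=\sum_{j\ge1}h_j(\gamma)y_j^\alpha,\qquad h_j(\gamma)=j^\gamma-(j-1)^\gamma.$$

Let $y^*_j=c^*h_j(1/3)^2$, with $c^*$ chosen so that $|y^*|=1/3$. This table is positive and strictly decreasing.

**Lemma 6.** *There is $J=J(E)$ such that the order-$E$ Taylor polynomials at $\theta_0$ of the functions $\theta\mapsto(\partial\Phi_\theta/\partial y_j)(y^*)$, $j\le J$, span all bivariate polynomials of degree at most $E$.*

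*Proof.* Remove the common nonvanishing factor $\alpha(c^*)^\alpha$ and constants depending on $j$. The functions become $h_j(\gamma)h_j(1/3)^{2\alpha}$. If their Taylor polynomials, over all $j$, do not span, then there is a nontrivial relation

$$\sum_{k+l\le E}c_{kl}(\log h_j)^k\,\partial_\gamma^lh_j=0\qquad\text{for all }j,\text{ at }\gamma=1/3.$$

Replace $h_j$ by $h(t)=(1+t)^\gamma-t^\gamma$. The left side is then a real analytic function of $t>0$ that vanishes at every positive integer. By Hardy's theorem it vanishes for large $t$, and hence for all $t>0$.

As $t\downarrow0$, we have $h\to1$, $\log h\sim-t^\gamma$, and $\partial_\gamma^lh\sim-t^\gamma\log^lt$ for $l\ge1$. The terms with $l=0$ thus have orders $t^{k\gamma}$, and the others have orders $t^{(k+1)\gamma}|\log t|^l$. These orders are pairwise distinct, so all $c_{kl}$ vanish, a contradiction. A finite subfamily therefore spans. ∎

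#### 6.3.3 The reduction

*Proof of Theorem 5.* Set $\Lambda=\rho^E$, $\tau=\Lambda^2\rho^{3/2}$ and $N=\lceil\tau^{-11}\rceil$.

*Tests and base table.* For each unordered pair $i=\{a,b\}$ in $\{0,\dots,E\}$, allowing $a=b$, take the test $\Phi_i=\Phi_{\theta_{ab}}$, where

$$\theta_{ab}=(\alpha_i,\gamma_i)=\theta_0-\rho\,(a+b,\ ab).$$

All tests have the same weight $\mu$. Define $y^\circ_j>0$ by

$$\mu\sum_i\alpha_ih_j(\gamma_i)(y^\circ_j)^{\alpha_i-1}=1.\tag{1}$$

This sequence is decreasing. For $\mu$ in a compact subset of $(0,\infty)$, it lies between $\Omega_\Gamma(j^{-1.4})$ and $O_\Gamma(j^{-1.3})$. The sum $|y^\circ|+\sigma^\circ$ increases continuously from zero to infinity with $\mu$. Choose $\mu$ so that it equals one.

Multiplying (1) by $y^\circ_j$ and summing gives $|y^\circ|=\mu\sum_i\alpha_i\Phi_i(y^\circ)$. Thus $|y^\circ|\to1/3$ and $\sigma^\circ\to2/3$ as $n\to\infty$. It follows that $\mu=\Theta_\Gamma(1)$. By dominated convergence, $y^\circ_j\to y^*_j$ and

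$$\Phi_i(y^\circ)\to\Bigl(\tfrac13\sum_jh_j(1/3)^2\Bigr)^{1/2}\in[0.57,0.67].$$

The list $S_i$ consists of the numbers

$$\Phi_i(y^\circ)+\Lambda\sum_{e=1}^Ed_e\rho^e,$$

where $(d_1,\dots,d_E)$ ranges over the legal digit vectors of the pair $i$. Condition (T2) follows.

*The remaining conditions.* Let $\pi_{ij}$ be the $i$th term on the left of (1), including the factor $\mu$, and let $r_j=y_j/y^\circ_j$. The function $(r^\alpha-1)/\alpha$ is nondecreasing in $\alpha$, and $\alpha_i\le1/2$. Hence

$$\Psi(y)=\sum_jy^\circ_j\sum_i\pi_{ij}\Bigl(r_j-1-\frac{r_j^{\alpha_i}-1}{\alpha_i}\Bigr)\ge\|\sqrt y-\sqrt{y^\circ}\|_2^2.\tag{2}$$

This proves (T1).

If $|y|\le1$, then $y_j\le1/j$. For our parameters, $w_\gamma(p)=p^\gamma(1+O(p^{0.1}))$. The second formula for $G_t$ in Section 2.1 therefore shows that the TK type with parameters $\theta$ satisfies

$$|N^{\gamma-\alpha}G_t(Ny)-\Phi_\theta(y)|=O(N^{-0.1})\,\Phi_{(\alpha,\gamma+0.1)}(y)=O(N^{-0.1}).$$

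The ranks beyond $\tau N$ contribute $O((\tau N)^{-0.15})$ to $\Phi_\theta(y)$. Both bounds are below $\tau$, proving (T3) and (T4).

*Satisfiable formulas.* Take the polynomials of Lemma 5, and put

$$Q(\theta)=\Lambda\sum_e\rho^eP_e\bigl((\theta_0-\theta)/\rho\bigr).$$

Then $s_i=\Phi_i(y^\circ)+Q(\theta_{ab})$ belongs to $S_i$. Since $\deg P_e<e$, the coefficients of $Q$ about $\theta_0$ are $O_\Gamma(\Lambda\rho A)=O_\Gamma(\Lambda\rho^{4/5})$.

By continuity, Lemma 6 holds at $y^\circ$ with a uniformly bounded right inverse. So there is a vector $v$ supported on $[J]$, with $\|v\|=O_\Gamma(\Lambda\rho^{4/5})$, such that

$$\Phi_\theta(y^\circ+v)-\Phi_\theta(y^\circ)=Q(\theta)+O_\Gamma\bigl(\|v\|^2+\|v\|\,|\theta-\theta_0|^{E+1}\bigr).$$

For large $n$, the sequence $y=y^\circ+v$ is a table with $|y|\le1/2$. At each $\theta_{ab}$, the error above is $O_\Gamma(\Lambda^2\rho^{8/5})\le\tau$. The same bound holds for $(\sigma-\sigma^\circ)^2$. It also holds for $\Psi(y)$, because $\Psi$ is smooth in the first $J$ coordinates near its minimizer $y^\circ$. Lemma 4(i) gives $\mathrm{OPT}\ge(\sigma^\circ)^2-O(\tau)$.

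*High profit implies satisfiability.* Suppose that a lottery earns at least $(\sigma^\circ)^2-\Lambda^2\rho$. Take $y$ and $s_i$ from Lemma 4(ii). No $s_i$ is zero, since that would give $\sigma\le\sigma^\circ-\Omega_\Gamma(1)$. The $s_i$ thus determine a legal word. With $\phi(\theta)=\Phi_\theta(y)-\Phi_\theta(y^\circ)$, we have

$$\phi(\theta_{ab})=\Lambda\sum_ed_e(a,b)\rho^e+O_\Gamma(\Lambda\rho^{E+1}).\tag{3}$$

On the complex bidisc of radius $0.01$ about $\theta_0$,

$$|h_j(\gamma)|=O(j^{-0.65}),\qquad|y_j^\alpha-(y^\circ_j)^\alpha|=O\bigl((y^\circ_j)^{-0.01}\bigr)\Bigl|\sqrt{y_j}-\sqrt{y^\circ_j}\Bigr|.$$

For the second estimate, integrate the derivative of $z^{2\alpha}$ if $\sqrt{y_j}\ge\sqrt{y^\circ_j}/2$, and bound the two powers separately otherwise. Since $(y^\circ_j)^{-0.01}=O_\Gamma(j^{0.014})$, the Cauchy–Schwarz inequality and (2) show that $\phi$ is holomorphic on the bidisc, with

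$$|\phi|=O_\Gamma\bigl(\sqrt{\Psi(y)}\bigr)=O_\Gamma(\Lambda\rho^{1/2}).$$

For fixed $a$, the points $\theta_{ab}$ form an arithmetic progression with step $O_\Gamma(\rho)$. By Cauchy's estimates, every $e$th difference of $\phi(\theta_{ab})$ in $b$ is $O_\Gamma(\Lambda\rho^{e+1/2})$.

We show by induction on $e$ that the $e$th differences of $d_e(a,\cdot)$ vanish. Take an $e$th difference in (3). The earlier digits contribute zero by induction. The later digits and the error term contribute $O_\Gamma(\Lambda\rho^{e+3/4})$. Thus the difference of $d_e(a,\cdot)$ is an integer of size $O_\Gamma(\rho^{1/2})$, and must be zero. The word is smooth, so the formula is satisfiable by Lemma 5.

*Size.* For large $n$, an estimate of $\mathrm{OPT}$ within $\varepsilon=\Lambda^2\rho/4$ decides satisfiability. Each of $m$, $N$ and $1/\varepsilon$ is at most $\rho^{-O(E)}=2^{O(n/\Gamma)}$. The good tuples can be enumerated in time $2^{O(n/\Gamma)}$. The real data can be computed to accuracy $\tau^{O(1)}$ within the same bound, by bisection and truncation of series with polynomially decaying tails.

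A polynomial-time estimator would therefore decide satisfiability in time $2^{O(n/\Gamma)}$ for arbitrarily large $\Gamma$. This contradicts ETH. ∎

**Remark.** In this construction $\lambda=sN^{\alpha-\gamma}$ is large, but only because of the unit of money. Multiplying all outcomes and the cap by $N$ replaces it by $sN^{2\alpha-\gamma-2/3}$. Since $\rho\log N\to0$, these numbers converge to a common constant. Thus, for error $\varepsilon q$, hardness persists when all five parameters of all buyers lie arbitrarily close to those of a single type.

## 7 Conclusion and discussion

With heterogeneous buyers, the cost of designing a lottery depends sharply on the class of preferences. For TK types, approximation takes time sublinear in the number of tickets and quasi-polynomial in the accuracy, and ETH excludes a fully polynomial scheme. For regular types with a price cap, the best exponent of $N$ is $\Theta(1/\sqrt\varepsilon)$ under Gap-ETH.

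Our algorithms establish asymptotic bounds, and we do not claim that they are practical. The best power of $\log(1/\varepsilon)$ in the TK running time remains open. Our model also has one lottery and at most one ticket per buyer. Menus and multiple purchases need further ideas, because improving a lottery can then change which game, or how many tickets, a buyer chooses.
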